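# OPTIMAL AND NEARLY OPTIMAL SPECTRA OF STOCHASTIC MATRICES WITHOUT REVERSIBILITY, WITH AN APPLICATION TO MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

> Frigessi, Hwang and Younes found the minimum of the second eigenvalue over the stochastic matrices that are reversible for a given positive probability π on $N$ states. We study this minimum over all stochastic matrices that leave π invariant, eigenvalues being ordered by real part. For every π we determine it to within a factor 14, by a formula in the tail sums of π. More generally we describe, up to a dilation by that factor, all spectra whose nontrivial part lies in the closed left half-plane. The minimum is exactly $-1/(N-1)$ when no state has probability above $1/10$ and the ordered probabilities satisfy a mild growth condition. This covers Gibbs distributions with bounded single-site energy differences, at fixed temperature, on all large lattices. We also solve the problem exactly for a family of binomial measures, and show that a reversible matrix is optimal only if $N=2$ or π is uniform.

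*AMS subject classifications.* Primary 60J10, 15B51; secondary 15A29, 65C05, 60G60.

*Key words and phrases.* Nonreversible stochastic matrices, second eigenvalue, inverse eigenvalue problem, Monte Carlo methods, Markov random fields.

## 1. Introduction.

In a dynamic Monte Carlo method the target measure is given and the transition matrix is ours to choose. It is natural to ask which spectra are compatible with the target, and how far to the left they can be pushed.

Let π be a positive probability on $N$ states, with smallest value $\pi(1)$. Frigessi, Hwang and Younes [(1992), Theorem 1] proved that the least possible second eigenvalue of a π-reversible stochastic matrix is

$$-\frac{\pi(1)}{1-\pi(1)}. \tag{1}$$

They also described the matrices that attain it, and then minimized the remaining eigenvalues in turn. Their argument uses the Rayleigh quotient, and therefore reversibility. For simulation, however, the invariance $\pi P=\pi$ is enough. In this paper we assume nothing more, and we minimize the largest real part of a nontrivial eigenvalue.

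The answer is of a different kind. Let $R_b$ be the mass that remains when the $b$ most likely states are removed. For every π the minimum lies between $-2\rho$ and $-\rho/7$, where

$$\rho=\min_{1\le b\le N-1}\left[R_b\Big/\binom{N-1}{b}\right]^{1/b}.$$

Thus the whole profile of π matters, and the gain over (1) can be arbitrarily large as a ratio. If no atom of π exceeds $1/10$ and the ordered probabilities have no extreme jumps, the minimum is exactly $-1/(N-1)$. Reversible matrices reach this value only for uniform π.

It is known that breaking detailed balance can speed up relaxation [see, e.g., Kaiser, Jack and Zimmer (2017)]. For Gaussian diffusions the best linear drift attains a trace bound analogous to $-1/(N-1)$ [Lelièvre, Nier and Pavliotis (2013)]. On a finite set, optimal nonreversible matrices are known for other criteria: the average asymptotic variance [Chen, Chen, Hwang and Pai (2012)], the Kemeny constant [Kirkland (2014)] and the worst-case asymptotic variance [Huang, Liao, Chen and Hwang (2018)]. The last paper removes reversibility from the variance corollary of (1). Without reversibility that variance is not a function of the eigenvalues, so the spectral problem is a separate one.

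On the spectral side, Laffey and Šmigoc (2006) characterized the spectra of nonnegative matrices whose non-Perron eigenvalues have nonpositive real parts, with no constraint on the invariant measure. Kirkland (2023) fixes π and studies the region in which a single eigenvalue can lie. We fix π and control all the eigenvalues at once. We know of no earlier determination of the nonreversible minimum for general π, even in order of magnitude.

Section 2 contains the two main theorems. The first holds for every π and describes the left half-plane spectra up to a constant dilation. The second gives exact values in the cases just mentioned and for certain binomial measures, together with the structure of the optimal matrices. Section 3 applies both theorems to Gibbs distributions. The exact minimum for arbitrary π is not obtained here.

## 2. Main results.

Let $S=\{1,\dots,N\}$ with $N\ge2$, put $n=N-1$, and label the states so that $0<\pi(1)\le\cdots\le\pi(N)$. Then

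$$R_b=\pi(1)+\cdots+\pi(N-b),\qquad 1\le b\le n.$$

Let $\mathscr S_\pi$ be the set of stochastic matrices $P$ with $\pi P=\pi$. The *nontrivial spectrum* of $P$ is the list $(\lambda_2,\dots,\lambda_N)$ obtained by deleting one eigenvalue 1, ordered so that $\operatorname{Re}\lambda_2\ge\cdots\ge\operatorname{Re}\lambda_N$. Set

$$a(\pi)=-\min_{P\in\mathscr S_\pi}\operatorname{Re}\lambda_2(P),\qquad t(\pi)=\frac{a(\pi)}{1+a(\pi)}.$$

The minimum exists by compactness. By (1), the reversible counterpart of $t(\pi)$ is $\pi(1)$, so $t(\pi)\ge\pi(1)>0$.

For a list Λ of $n$ complex numbers, closed under conjugation, define real numbers $d_b(\Lambda)$ by

$$d(w)=\prod_{\lambda\in\Lambda}(1-\lambda w)=\sum_{b=0}^n d_b(\Lambda)w^b. \tag{2}$$

Note that $d_b(c\Lambda)=c^bd_b(\Lambda)$. Finally, put

$$\rho_m=\min_{1\le b\le m}\left[R_b\Big/\binom mb\right]^{1/b},\qquad 1\le m\le n,$$

so that $\rho=\rho_n$.

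**THEOREM 1.** (a) *If the nontrivial spectrum Λ of $P\in\mathscr S_\pi$ lies in the closed left half-plane, then*

$$0\le d_b(\Lambda)\le(b+1)R_b,\qquad b=1,\dots,n.$$

*In particular $|d_b(\Lambda/2)|\le R_b$ for these $b$.*

(b) *Conversely, let Λ be any list of $n$ complex numbers, closed under conjugation, with $|d_b(\Lambda)|\le R_b$ for $b=1,\dots,n$. Then $\Lambda/7$ is the nontrivial spectrum of a matrix in $\mathscr S_\pi$.*

(c) *For every π,*

$$\rho/7\le a(\pi)\le2\rho.$$

*More generally, for $2\le k\le N$, the minimum of $\operatorname{Re}\lambda_k$ over those $P\in\mathscr S_\pi$ for which $\operatorname{Re}\lambda_2\le0$ lies between $-2\rho_{N+1-k}$ and $-\rho_{N+1-k}/7$.*

The proof rests on two lemmas, one for each direction. For $A\subset S$, let $P_A$ be the principal submatrix of $P$ on $A$, and let $F_A(w)=\det(I-wP_A)$, with $F_\emptyset=1$. Part (i) of the first lemma and the bound by 1 in part (ii) are classical.

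**LEMMA 1.** *Let $P\in\mathscr S_\pi$ be irreducible, and let $d(w)=\sum_b d_bw^b$ be the polynomial (2) of its nontrivial spectrum.*

(i) *For every $x\in S$, $F_{S\setminus\{x\}}(1)=\pi(x)d(1)$.*

(ii) *If $x\in B\ne S$, then $F_B(1)\le\min\{1,\ \pi(S\setminus B)/\pi(x)\}$.*

(iii) *If all the $d_j$ are nonnegative and $|B|=b\le n$, then $d_b\le F_B(1)$.*

PROOF. By Cramer's rule, for $x\in A$ and $|w|<1$,

$$F_{A\setminus\{x\}}(w)=F_A(w)\sum_{m\ge0}(P_A)^m(x,x)\,w^m. \tag{3}$$

Take $A=S$, use $F_S(w)=(1-w)d(w)$ and let $w\uparrow1$. The Abel means of $P^m(x,x)$ converge to $\pi(x)$, which gives (i).

If $B\ne S$, irreducibility implies that $P_B$ has spectral radius less than 1. Hence $F_B(1)>0$, the series $G_B=\sum_m(P_B)^m$ converges, and (3) gives

$$F_B(1)=F_{B\setminus\{x\}}(1)/G_B(x,x).$$

Since $G_B(x,x)\ge1$, induction on $|B|$ yields $F_B(1)\le1/G_B(x,x)\le1$.

For $y\in B$ let $\xi(y)=\sum_{z\notin B}\pi(z)P(z,y)$. The total mass of ξ is at most $\pi(S\setminus B)$, and invariance says that the restriction of π to $B$ equals $\xi G_B$. By the strong Markov property $G_B(y,x)\le G_B(x,x)$. Therefore $\pi(x)\le\pi(S\setminus B)G_B(x,x)$, and (ii) follows.

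For (iii), delete the states outside $B$ one at a time and apply (3) at each step. We obtain

$$\frac{F_B(w)}{1-w}=d(w)\varphi(w),$$

where the power series φ has nonnegative coefficients and constant term 1. On the right, the coefficient of $w^b$ is at least $d_b$. On the left it equals $F_B(1)$, because $F_B$ has degree at most $b$. □

For the converse we list the states in decreasing order of probability. Put $\mu_i=\pi(N-i)$ for $0\le i\le n$, so that $R_m=\mu_m+\cdots+\mu_n$.

**LEMMA 2.** *Let $\eta>0$, and let $d_1,\dots,d_n$ be real numbers with $|d_m|\le\eta^mR_m$. There is a real matrix $H$, indexed by $\{0,\dots,n\}$, with all row sums equal to $3\eta$, such that*

$$H(0,0)=3\eta,\qquad 2\eta\le H(y,y-1)\le4\eta,\qquad |H(y,x)|\le\eta\mu_x\qquad(1\le y\le x\le n),$$

*all other entries vanish, and*

$$\det(I-wH)=(1-3\eta w)(1+d_1w+\cdots+d_nw^n).$$

PROOF. We first prescribe the leading principal minors of $I-wH$ on $\{1,\dots,n\}$, and then solve for the entries. Let $Z_0=1$ and

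$$Z_k(w)=Z_{k-1}(w)+\mu_k\sum_{m=1}^k\frac{d_m}{R_m}w^m,\qquad 1\le k\le n. \tag{4}$$

Then $Z_k$ has degree at most $k$ and constant term 1. For $1\le m\le k$, its coefficient of $w^m$ is $d_m(\mu_m+\cdots+\mu_k)/R_m$, which is at most $\eta^m$ in absolute value. In particular $Z_n=1+d_1w+\cdots+d_nw^n$.

The polynomial $w^lZ_{k-l}$ has degree at most $k$ and lowest term $w^l$. Hence there are unique real numbers $c_{k,l}$ with

$$\sum_{m=1}^k\frac{d_m}{R_m}w^m=\sum_{l=1}^kc_{k,l}\,w^lZ_{k-l}(w). \tag{5}$$

Comparing coefficients gives $|c_{k,m}|\le\eta^m+\sum_{l<m}|c_{k,l}|\eta^{m-l}$. By induction on $m$,

$$|c_{k,m}|\le\eta(2\eta)^{m-1}. \tag{6}$$

Now define the rows $y=n,n-1,\dots,1$, in this order, by

$$H(y,x)=-\frac{\mu_x\,c_{x,\,x-y+1}}{r_{y+1}\cdots r_x}\quad(x\ge y),\qquad H(y,y-1)=r_y=3\eta-\sum_{x\ge y}H(y,x),$$

where an empty product is 1. If $r_j\ge2\eta$ for all $j>y$, then (6) gives $|H(y,x)|\le\eta\mu_x$ for $x\ge y$, and therefore $2\eta\le r_y\le4\eta$. The recursion is thus well defined and the required bounds hold. Put $H(0,0)=3\eta$ and set the remaining entries to zero.

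Let $M_k$ be the principal minor of $I-wH$ on $\{1,\dots,k\}$, with $M_0=1$. Expanding this Hessenberg determinant along its last column, we find

$$M_k=M_{k-1}-\sum_{y=1}^kH(y,k)\,r_{y+1}\cdots r_k\,w^{k-y+1}M_{y-1}
=M_{k-1}+\mu_k\sum_{l=1}^kc_{k,l}\,w^lM_{k-l}.$$

By (4) and (5), the $Z_k$ satisfy the same recursion, so $M_n=Z_n$. Expansion along row 0 supplies the factor $1-3\eta w$. □

PROOF OF THEOREM 1. Let $a\ge0$. A real eigenvalue $\lambda\le-a$ contributes the factor $1+|\lambda|w$ to (2). A conjugate pair with real part at most $-a$ contributes $1+2|\operatorname{Re}\lambda|w+|\lambda|^2w^2$. These factors dominate $1+aw$ and $(1+aw)^2$, respectively, coefficient by coefficient. So if Λ lies in the closed left half-plane and at least $m$ of its members have real part at most $-a$, then all $d_b(\Lambda)$ are nonnegative and

$$d_b(\Lambda)\ge\binom mb a^b,\qquad 1\le b\le m. \tag{7}$$

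In the situation of (a), the eigenvalue 1 is simple. Since π is positive there are no transient states, and so $P$ is irreducible. Apply Lemma 1 with $B$ the set of the $b$ most likely states and $x=N$. It gives

$$d_b\le1,\qquad d_b\,\pi(N)\le R_b.$$

As $\pi(N)\ge(1-R_b)/b$, we conclude that

$$d_b=d_b(1-R_b)+d_bR_b\le(b+1)R_b\le2^bR_b.$$

This proves (a).

For (b), apply Lemma 2 with $\eta=1/7$ and $d_m=d_m(\Lambda/7)$. Regard μ as a row vector, let $\mathbf 1$ be the column of ones, and put

$$\sigma=\mu-\mu H,\qquad P=H+\mathbf 1\sigma.$$

Then $P\mathbf 1=\mathbf 1$ and $\mu P=\mu$. We check that $P$ is nonnegative. For $x\ge1$, with the convention $\mu_{n+1}=0$,

$$(\mu H)_x\le4\eta\mu_{x+1}+\eta\mu_x\sum_{y=1}^x\mu_y\le5\eta\mu_x.$$

Thus $\sigma_x\ge2\eta\mu_x$, while every entry in column $x$ of $H$ is at least $-\eta\mu_x$. Column 0 of $H$ is nonnegative, and $(\mu H)_0\le3\eta\mu_0+4\eta\mu_1\le\mu_0$, so $\sigma_0\ge0$. After the original labels are restored, $P$ belongs to $\mathscr S_\pi$.

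Both $P$ and $H$ preserve the line spanned by $\mathbf 1$, and they induce the same map on the quotient by that line; this is the rank-one device of Brauer (1952). By Lemma 2, the eigenvalues of that map form the list $\Lambda/7$.

For (c), let $m=N+1-k$. If $\operatorname{Re}\lambda_2\le0$ and $\operatorname{Re}\lambda_k=-a$, then (7) and (a) give $\binom mb a^b\le2^bR_b$ for $1\le b\le m$. Hence $a\le2\rho_m$. In the other direction, apply (b) to the list made of $m$ copies of $-\rho_m$ and $n-m$ zeros. The case $k=2$ is the assertion about $a(\pi)$. □

REMARK 1. Each term in the definition of ρ can be the decisive one. Fix $N$ and $b$, give mass ε to each of $N-b$ states, and share the rest equally among the other $b$. As $\varepsilon\to0$, the reversible optimum (1) is of order ε, whereas $a(\pi)$ is of order $\varepsilon^{1/b}$.

REMARK 2. The constant 2 in (c) is attained by the uniform measure on two states. We make no such claim for the constant 7. Some restriction on the spectrum is needed in (a), as $P=I$ shows.

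We now come to exact values.

**THEOREM 2.** (a) *For every π,*

$$t(\pi)\le\min\left\{\frac1N,\ \pi(1)^{1/n},\ 1-\pi(N)^{1/n}\right\}. \tag{8}$$

*Moreover, $t(\pi)=\pi(1)$ if and only if $N=2$ or π is uniform. In all other cases no reversible matrix is optimal.*

(b) *Suppose that*

$$\pi(N)\le\frac1{10}\qquad\text{and}\qquad \pi(j+3)\le\frac N3\cdot\frac{\pi(1)+\cdots+\pi(j)}{j}\quad(1\le j\le N-3). \tag{9}$$

*Then $a(\pi)=1/(N-1)$. Every optimal matrix has zero diagonal, and some optimal matrix has $\lambda_2=\cdots=\lambda_N=-1/(N-1)$.*

(c) *Suppose that $t(\pi)=\pi(1)^{1/n}$. Then the nontrivial eigenvalues of every optimal matrix all equal $-a(\pi)$ and form a single Jordan block, and the chain cannot return to state 1 in fewer than $N$ steps. This case occurs, with $t(\pi)=\theta$, for the binomial measures*

$$\pi(j)=\binom n{j-1}(1-\theta)^{j-1}\theta^{N-j},\qquad 0<\theta\le1/N. \tag{10}$$

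Say that a stochastic matrix has *null spectrum* if all its nontrivial eigenvalues vanish. If $K\in\mathscr S_\pi$ has null spectrum and its diagonal entries are at least $t$, where $0<t<1$, then

$$P=\frac{K-tI}{1-t} \tag{11}$$

belongs to $\mathscr S_\pi$, and all its nontrivial eigenvalues equal $-t/(1-t)$. Hence $t(\pi)\ge t$.

The next lemma produces such matrices $K$. It combines two known operations: adding a circulation to a reversible chain [Sun, Gomez and Schmidhuber (2010)] and splitting a state [Williams (1973); see Šmigoc (2004) for a related construction of prescribed spectra].

**LEMMA 3.** *Let $h$ be a positive probability on $S$, and let $C_1,C_2,C_3$ be a partition of $S$ into nonempty sets. Put $m_i=\pi(C_i)$, $h_i=h(C_i)$ and $q_i=m_i(1-h_i)$. For $x\in C_i$, put $V_x=\{y\in C_i:y<x\}$. Suppose that*

$$q_k\le q_i+q_j,\qquad m_k\le(1-h_i)(1-h_j)\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}, \tag{12}$$

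*and that*

$$h(V_x)\le\frac{\pi(V_x)}{\pi(V_x)+\pi(x)}\le1-h(x)\qquad\text{whenever }V_x\ne\emptyset. \tag{13}$$

*Then some $K\in\mathscr S_\pi$ has null spectrum and diagonal $h$.*

PROOF. We begin with a chain whose states are the three classes. Let $f_{ij}=(q_i+q_j-q_k)/2\ge0$. For $0\le\gamma\le\min f_{ij}$, with indices taken modulo 3, put

$$K_\gamma(i,i)=h_i,\qquad K_\gamma(i,i\pm1)=\frac{f_{i,i\pm1}\pm\gamma}{m_i}.$$

Since $f_{ij}+f_{ik}=q_i>0$, this matrix is stochastic and irreducible, and it leaves $(m_1,m_2,m_3)$ invariant. Its trace is 1. Its nontrivial eigenvalues are therefore $\pm\lambda$ for some λ, and $\det K_\gamma=-\lambda^2$.

The matrix $K_0$ is reversible, so its spectrum is real and $\det K_0\le0$. At the other endpoint, say $\gamma=f_{ij}$, one of $K_\gamma(i,j)$ and $K_\gamma(j,i)$ vanishes. Lemma 1(i) and (12) then give

$$m_k(1+\det K_\gamma)=(1-h_i)(1-h_j)\ge m_k.$$

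By continuity $\det K_\gamma=0$ for some γ, and that matrix has null spectrum.

We now refine the partition, keeping the following properties: the matrix $K$ on the blocks has null spectrum, and each block $v$ has invariant mass $\pi(v)$ and diagonal entry $h(v)$. Suppose that $v=V_x\cup\{x\}$ is a block, with $V_x\ne\emptyset$. By (13), there is a $p\in[0,1]$ such that

$$\frac{\pi(V_x)}{\pi(v)}=h(V_x)+p\,(1-h(v)).$$

Replace $v$ by the two blocks $V_x$ and $\{x\}$. For every other block $u$, divide $K(u,v)$ between them in the proportions $p$ and $1-p$. Give both new blocks the same row, with entries $h(V_x)$ and $h(x)$ in the new columns and $K(v,u)$ elsewhere.

The stationary flow into $v$ from the other blocks was $\pi(v)(1-h(v))$. The flow into $V_x$ is therefore $\pi(V_x)$, and the flow into $\{x\}$ is $\pi(x)$. The flows into the other blocks are unchanged.

The new matrix factors as $XY$. Here $X$ is the 0–1 matrix that sends each block to its parent, and $Y$ lists the new rows, one for each parent. Since $YX=K$, the splitting only adds an eigenvalue 0. We repeat it until all blocks are singletons. □

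PROOF OF THEOREM 2. Let $P$ be optimal, and write $a=a(\pi)$ and $t=t(\pi)$. As in the proof of Theorem 1, $P$ is irreducible and its coefficients $d_b$ are nonnegative. First,

$$0\le\operatorname{tr}P=1+\sum_{k\ge2}\operatorname{Re}\lambda_k\le1-na, \tag{14}$$

so $t\le1/N$. Next, parts (i) and (iii) of Lemma 1, with $B=S\setminus\{1\}$, give $d_n\le\pi(1)d(1)$. Consequently

$$t^n\le\prod_{k\ge2}\frac{|\lambda_k|}{1+|\lambda_k|}\le\prod_{k\ge2}\frac{|\lambda_k|}{|1-\lambda_k|}=\frac{d_n}{d(1)}\le\pi(1). \tag{15}$$

Parts (i) and (ii) give $\pi(N)d(1)\le1$, while $d(1)\ge(1+a)^n=(1-t)^{-n}$. This proves (8), and (8) shows that $t=\pi(1)$ when $N=2$ or π is uniform.

Suppose instead that $N\ge3$ and $\pi(1)<1/N$, and take any partition into three nonempty classes. For $h=\pi$ we have

$$q_i+q_j-q_k=2m_im_j,\qquad (1-h_i)(1-h_j)-m_k=m_im_j,$$

and $\pi(V_x)+\pi(x)<1$. All the inequalities (12) and (13) are therefore strict. They persist for $h=(1-\varepsilon)\pi+\varepsilon/N$ with small $\varepsilon>0$. Lemma 3 and (11) now give $t\ge h(1)>\pi(1)$, which completes (a).

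For (b), note that $N\ge10$. Take $h\equiv1/N$ and partition $S$ by residues modulo 3. The classes of $N$, $N-1$ and $N-2$ have masses satisfying $m\ge m'\ge m''\ge m-\pi(N)$. Each $m_i$ therefore lies in $[4/15,2/5]$, and the same argument applies to $h_i$. It follows that $12/75\le q_i\le22/75$, which gives the first inequality in (12).

The product $(1-h_i)(1-h_j)$ is at least $4/9$, $2s(2s+1)/N^2$ or $(2s+1)^2/N^2$, according as $N$ is $3s$, $3s+1$ or $3s+2$. In each case it is at least $\frac49(1-1/N)\ge2/5$. This gives the second inequality in (12).

To verify (13), let $x=j+3$ and $u=|V_x|=\lceil j/3\rceil\le N/3$. Let $\bar\pi_j$ be the mean of $\pi(1),\dots,\pi(j)$. Since $V_x=\{j,j-3,\dots\}$, we have $\pi(V_x)\ge j\bar\pi_j/3$. For $j\ge2$ we also have $u\le2j/3$, and hence $\bar\pi_j\le2\pi(V_x)/u$. The last bound is obvious for $j=1$. By (9),

$$\pi(x)\le\frac{2N}3\cdot\frac{\pi(V_x)}u\le(N-u)\frac{\pi(V_x)}u,$$

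which is the left inequality in (13). The right one holds because $\pi(V_x)\le u\pi(x)$ and $u+1\le N$.

Lemma 3 and (11) thus yield a matrix with all nontrivial eigenvalues equal to $-1/n$. By (14) it is optimal, and every optimal matrix has trace zero. This proves (b).

In the situation of (c), equality holds throughout (15). Then $|\lambda_k|=a$ and $\operatorname{Re}\lambda_k\le-a$, so $\lambda_k=-a$ for all $k\ge2$. In particular $d_0,\dots,d_n$ are positive. Take $A=S$ and $x=1$ in (3), divide by $1-w$, and compare the coefficients of $w^n$:

$$\pi(1)d(1)=F_{S\setminus\{1\}}(1)=\sum_{m=0}^nd_{n-m}P^m(1,1).$$

The left side equals $d_n$. Hence $P^m(1,1)=0$ for $1\le m\le n$.

A shortest cycle through state 1 must then visit every state. List the states along it, starting from 1. No transition can skip forward in this list, since it would shorten the cycle. After its last row and first column are deleted, $P+aI$ is therefore triangular with positive diagonal. So the eigenspace of $-a$ has dimension one, and there is a single Jordan block.

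It remains to treat (10). These probabilities are nondecreasing in $j$ because $\theta\le1/N$. With the convention $\pi(0)=0$, consider

$$P(j,j+1)=1\quad(j<N),\qquad P(N,j)=\frac{\pi(j)-\pi(j-1)}{\pi(N)}.$$

This matrix belongs to $\mathscr S_\pi$; it is one of the minimizers of the Kemeny constant [Kirkland (2014)]. Being a companion matrix, it has characteristic polynomial

$$\frac{z-1}{\pi(N)}\sum_{j=1}^N\pi(j)z^{j-1}=(z-1)\left(z+\frac\theta{1-\theta}\right)^n.$$

Hence $t(\pi)\ge\theta=\pi(1)^{1/n}$, and (8) gives equality. □

REMARK 3. For the measures (10), the second and third bounds in (8) are both attained, and the reversible value $\pi(1)$ is replaced by its $n$th root. In the reversible problem, an optimal chain cannot return to the least likely state in one step. In case (c) it cannot return before it has visited every other state.

REMARK 4. By (8), the conclusion of (b) requires some upper bound on $\pi(N)$ and some lower bound on the small probabilities. Condition (9) is a weak requirement of this kind. It holds, for instance, if $\pi(N)\le\min\{1/10,\ N\pi(1)/3\}$.

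It also holds with probability tending to 1 when π is drawn uniformly from the simplex and $N\to\infty$. Indeed, let $m=\lceil\sqrt N\,\rceil$. The usual representation by exponential order statistics shows that, with probability tending to 1,

$$\pi(1)\ge N^{-9/4},\qquad \pi(m)\ge\tfrac12N^{-3/2},\qquad \pi(2m+3)\le3N^{-3/2},\qquad \pi(N)\le\frac{2\log N}N.$$

For large $N$, the first and third bounds give (9) for $j\le2m$. The other two give it for $j>2m$, where $\bar\pi_j\ge\pi(m)/2$.

REMARK 5. The number $1+a(\pi)$ is the largest exponential rate of convergence to equilibrium of a semigroup $e^{s(P-I)}$ with $P\in\mathscr S_\pi$. The optimal matrices constructed in (b) and (c) have a further property. They are of the form (11) with $K^n=\mathbf 1\pi$. If such a chain is stopped after an independent binomial$(n,1-t)$ number of steps, its state has exactly the law π, whatever the starting point. We do not claim that these matrices minimize the asymptotic variance.

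## 3. Markov random fields.

Let $D$ be a finite set of $L\ge1$ sites, let $S_0$ be a finite set with at least two elements, and let $S=S_0^D$, so that $N=|S_0|^L$. For an energy $U$ and a temperature $T>0$, let $\pi_T$ be the probability proportional to $e^{-U/T}$. Two configurations are *neighbors* if they differ at exactly one site. Let δ be the largest energy difference between neighbors. For bounded interactions of finite range, δ is bounded independently of $D$. Finally, list the energies of all configurations, with multiplicity, as $U_0\le U_1\le\cdots\le U_n$.

**THEOREM 3.** (a) *If $L\ge10e^{\delta/T}$, then $a(\pi_T)=1/(N-1)$.*

(b) *For fixed $D$ and $U$,*

$$\lim_{T\to0}T\log a(\pi_T)=-\max_{1\le b\le n}\frac{U_b-U_0}{b}.$$

PROOF. Put $\pi=\pi_T$ and $\kappa=e^{\delta/T}\ge1$, and label the states as in Section 2. We verify (9). The most likely configuration has at least $L$ neighbors, each of probability at least $\pi(N)/\kappa$. Hence $\pi(N)\le\kappa/L\le1/10$.

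We use the standard fact that any two configurations are joined by $L$ paths of neighbors with disjoint interiors. To see it, suppose that they differ at $r$ sites. Changing those sites in the $r$ rotations of a fixed order gives $r$ paths. Each other site gives one more: change that site, change the $r$ sites, and change it back.

Fix $j\le N-3$, and let $W$ be the set of states in $\{1,\dots,j\}$ that have a neighbor in $\{j+3,\dots,N\}$. Every state in $W$ has probability at least $\pi(j+3)/\kappa$. If some $y\le j$ lies outside $W$, then every path from $y$ to $N$ meets $W\cup\{j+1,j+2\}$, and so $|W|\ge L-2$. Otherwise $|W|=j$. In both cases $|W|/j\ge(L-2)/N$. Therefore

$$\frac N3\cdot\frac{\pi(1)+\cdots+\pi(j)}j\ge\frac{L-2}{3\kappa}\,\pi(j+3)\ge\pi(j+3),$$

and (a) follows from Theorem 2(b).

For (b), observe that

$$N^{-1}e^{-(U_b-U_0)/T}\le R_b\le Ne^{-(U_b-U_0)/T}.$$

Thus $T\log\rho$ converges to the stated limit, and Theorem 1(c) completes the proof. □

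REMARK 6. On a large lattice the optimum in (a) depends neither on the energy nor on the temperature. For independent binary spins whose less likely value has probability $p<1/2$, its ratio to the reversible optimum (1) is asymptotic to $(2p)^{-L}$. At low temperature, the reversible counterpart of the limit in (b) is $-(U_n-U_0)$, which involves the full range of the energy. Without reversibility each energy gap is divided by its rank.

REMARK 7. The matrices behind Theorem 3 use the order of all the configurations, and they are not single-site dynamics. The theorem gives the limit against which any invariant dynamics can be measured. It does not give a practical algorithm for large lattices.
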